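# A Superlinear Query Lower Bound for Graph Kernels that Distinguish Planarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-disc kernel separates bounded-degree planar graphs from graphs that are $\varepsilon$-far from planar, and it can be approximated with a number of queries independent of the graph size. We ask how small this number can be for an arbitrary kernel. For connectivity, nearly $1/\varepsilon$ queries are known to suffice. We show that planarity requires $\Omega(\varepsilon^{-1.014})$ queries for every fixed degree bound $d\ge 3$. The bound also holds for property testers with two-sided error, and for every proper minor-closed property that contains all planar graphs. It rests on planar networks with many disjoint short paths, none of which can be found cheaply. Conversely, if a minor-closed property is closed under disjoint unions and omits a planar graph, then $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries suffice.

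## 1 Introduction

Kriege *et al.* [2018] proposed to compare graph kernels by the properties they *distinguish*. A kernel distinguishes a property if the feature vectors of graphs with the property keep a positive angle, independent of the graph size, from those of graphs that are $\varepsilon$-far from it. They proved that on bounded-degree graphs the $k$-disc kernel, with $k$ depending on $\varepsilon$, distinguishes connectivity and planarity. They also noted that it can be approximated in constant time, and suggested designing further kernels from property testers.

That constant is large, since a single disc may have exponentially many vertices in $k$. For connectivity the cost is avoidable: the tester of Goldreich and Ron [2002] inspects only $\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon)$ vertices. One might hope that suitably chosen thin subgraphs achieve the same for planarity. Standard examples support this hope. A toroidal grid of side $m$ is $\Theta(1/m)$-far from planar, and walking straight around it takes $O(m)$ queries.

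We show that no kernel achieves this. The obstacle is navigation. A planar graph can be arranged so that keeping one's direction has a price at every scale, and these prices multiply.

### 1.1 Related Work

Benjamini *et al.* [2010] proved that minor-closed properties of bounded-degree graphs are testable with a number of queries independent of the graph size. After improvements by Hassidim *et al.* [2009] and Levi and Ron [2015], Kumar *et al.* [2019] obtained a bound polynomial in $1/\varepsilon$ and asked how far the exponent can be lowered. For bounded treewidth, a polynomial bound was given earlier by Edelman *et al.* [2011].

Known lower bounds concern different problems. Testing planarity with one-sided error requires $\Omega(\sqrt n)$ queries [Czumaj *et al.*, 2014]. Testing isomorphism to a fixed planar graph can require $\exp(\Omega(\varepsilon^{-2}))$ queries [Basu *et al.*, 2022], but this property is not minor-closed. We know of no earlier two-sided lower bound of the form $\varepsilon^{-1-c}$, $c>0$, for any minor-closed property.

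Our construction uses recursive edge substitution, which is familiar from metric embeddings, see, e.g., [Lee and Raghavendra, 2010]. Amplifying a constant gap by recursion is standard for randomized decision trees [Saks and Wigderson, 1986]. The glued trees of Childs *et al.* [2003] are hard to traverse, but they are not planar. Our upper bound uses a covering lemma of Edelman *et al.* [2011]. Its search routine is related to the local cut algorithms of Forster *et al.* [2020] and resembles the flow diffusion of Fountoulakis *et al.* [2020].

### 1.2 Our Contribution

Fix a degree bound $d\ge3$ and put
$$\alpha=\frac{\ln 9}{\ln (61/7)}=1.0149\ldots$$

- We construct random planar networks with $61^j$ edges and $7^j$ edge-disjoint paths between two terminals, in which finding any such path takes at least $9^j$ expected steps (see Theorem 3.4).
- Every kernel that distinguishes planarity needs $\Omega(\varepsilon^{-\alpha})$ queries to be approximated within half its margin. Every planarity tester needs as many. The same holds for each proper minor-closed property containing all planar graphs (see Theorem 4.4).
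- For these properties, a kernel that counts subgraphs explored with $q$ queries from a vertex has margin at most $O(1)\cdot\exp(-\Omega(\varepsilon^{-1}q^{-1/\alpha}))$ (see Theorem 4.5).
- Every minor-closed property that is closed under disjoint unions and omits a planar graph is distinguished with constant margin and $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries (see Theorem 5.4).

Thus, for a connected graph $F$ with at least one edge, $F$-minor-freeness can be distinguished with $\varepsilon^{-1-o(1)}$ queries if and only if $F$ is planar. Throughout we count queries, not running time.

## 2 Preliminaries

Graphs are simple and undirected. A vertex set $S$ is *connected* if the induced subgraph $G[S]$ is connected. We write $\partial S$ for the set of edges with exactly one end in $S$. A *property* $\mathcal P$ is a class of graphs closed under isomorphism, and we assume that it contains the one-vertex graph. It is *proper* if it omits some graph. It is *minor-closed* if it is preserved by deleting vertices, deleting edges and contracting edges.

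### 2.1 Definitions from Property Testing

Input graphs have maximum degree at most $d$. An $n$-vertex graph is *$\varepsilon$-far* from $\mathcal P$ if more than $\varepsilon dn$ edge modifications are needed to put it in $\mathcal P$. A *query* names a vertex $v$ and an index $i$, and returns the $i$-th neighbor of $v$ if there is one. A *tester* accepts graphs in $\mathcal P$ and rejects $\varepsilon$-far graphs, each with probability at least $2/3$. It may be adaptive.

### 2.2 Graph Kernels

A graph kernel is a function $\kappa(G,H)=\langle\phi(G),\phi(H)\rangle$, where $\phi$ maps isomorphism types to nonzero vectors of a Hilbert space. Its normalization $\hat\kappa(G,H)$ is the cosine of the angle between $\phi(G)$ and $\phi(H)$. The kernel may depend on $\varepsilon$ and $d$, as the $k$-disc kernel does.

**Definition 2.1.** A kernel *distinguishes $\mathcal P$ at $\varepsilon$ with margin $\delta>0$* if $\hat\kappa(G,H)\le1-\delta$ whenever $G$ and $H$ have the same order, $G\in\mathcal P$, and $H$ is $\varepsilon$-far from $\mathcal P$. It does so *with $q$ queries* if, in addition, a randomized algorithm making at most $q$ queries to any two input graphs of equal order returns their value $\hat\kappa$ with error less than $\delta/2$, with probability at least $2/3$.

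We also consider a direct generalization of the $k$-disc kernel.

**Definition 2.2.** Consider a randomized rule that starts at a vertex and makes at most $q$ queries, only to vertices it has met. It uses neither vertex names nor the graph size, and neighbor lists are presented in random order. Its output is a fixed function of the isomorphism type of the rooted subgraph it has seen. Let $\phi(G)$ be the distribution of the output for a uniformly random start. The resulting kernel is called *$q$-local*.

Breadth-first search gives the $k$-disc kernel.

## 3 Planar Networks that Are Hard to Cross

In this section degrees are unbounded. They are reduced to three in Section 4.

In a *port graph*, the edges at each vertex $v$ are numbered $1,\dots,\deg v$. In a plane port graph this numbering is clockwise. To *shift* a vertex is to rotate its numbering by an independent uniform offset.

A *network* is a random plane port graph with two *terminals* on the outer face, a source $s$ and a sink $s'$. The terminals have the same fixed degree, and their numberings start from the outer face. We require that exchanging the terminals preserves the distribution.

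An *exploration* maintains a set of *discovered* vertices, which it names in order of discovery. It sees their degrees and all edges among them, with both port numbers. In one *step* it chooses a port leading out of this set and discovers the other end. It may be randomized and may stop at any time. An exploration of a network starts from $\{s\}$. If it discovers $s'$, it ends and has *crossed* the network.

**Definition 3.1.** A network is *$\rho$-hard* if every exploration satisfies
$$\mathbb E[\text{number of steps}]\ \ge\ \rho\cdot\Pr[\text{it crosses the network}].$$

Our basic network is built from *bows*. A bow has a center $v$, joined to each terminal by two paths of four edges. We call these paths *wires*. The center also has a pendant leaf. The leaf is drawn between the two wires to $s$ or between the two wires to $s'$, with probability $1/2$ each.

```
    .--o--o--o--.   .--o--o--o--.
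   /             \ /             \
  s          o----v               s'
   \             / \             /
    '--o--o--o--'   '--o--o--o--'
```
*Figure 1: A bow with its leaf on the source side.*

The network $\Gamma$ consists of three independent bows and one path of ten edges, all with the same terminals. The bows are drawn one above another. The path is drawn above all of them or below all of them, with probability $1/2$ each. All non-terminal vertices are shifted. Thus $\Gamma$ has $3\cdot17+10=61$ edges, terminals of degree $7$, and $7$ edge-disjoint paths between them. A half-turn of the drawing shows that the terminals are exchangeable.

**Lemma 3.2.** *The network $\Gamma$ is $9$-hard.*

*Proof.* We may generate the shifts as vertices are discovered. Choose independent uniform residues modulo $10$ in advance. Let the $i$-th residue, reduced modulo the degree ($1$, $2$ or $5$), determine the port through which the $i$-th non-terminal vertex is entered. Fix these residues and the random choices of the exploration. It is now deterministic, and only the drawing is random.

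Let $\xi$ be the number of steps, minus $9$ if the network is crossed. We must show $\mathbb E\xi\ge0$. The terminals are at distance $8$. Hence $\xi=-1$ for a *direct* run, which just walks along a shortest path, and $\xi\ge0$ for every other run. So assume that some drawing produces a direct run.

The view during the first three steps does not depend on the drawing. Therefore, in every drawing, the exploration leaves $s$ through the same port $i$ and walks on for four steps in total.

*Case 1: $i\in\{1,7\}$.* With probability $1/2$ this port belongs to the long path. After four steps the sink is then at distance six from the discovered set. So $\xi\ge1$, whether or not the network is crossed. Hence $\mathbb E\xi\ge\frac12-\frac12=0$.

*Case 2: $2\le i\le6$.* The exploration arrives at the center of a bow. Depending on the position of the long path, it has used the upper or the lower wire, with equal probability. List the other four edges at the center clockwise from the entering edge. Write F for a wire to $s'$, B for the other wire to $s$, and D for the leaf. The four lists
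$$\mathrm{FFBD},\qquad \mathrm{FDFB},\qquad \mathrm{DBFF},\qquad \mathrm{BFDF}$$
are equally likely and give the same view. In each position, F occurs twice, B once and D once.

The fifth step therefore takes F with probability $1/2$, and then $\xi\ge-1$. It takes D with probability $1/4$, and then $\xi\ge0$. With probability $1/4$ it takes B. In that event the views after steps five and six agree with those of the direct run, so step seven also follows this wire. The sink is then still at distance four from the discovered set, which gives $\xi\ge2$. Altogether $\mathbb E\xi\ge-\frac12+0+\frac24=0$. □

The gap between $9$ and $61/7$ is what we amplify. The next lemma says that working on many networks at once does not help.

**Lemma 3.3.** *Suppose a process uses independent copies of a $\rho$-hard network, together with other independent randomness. Until it* releases *a copy, it accesses that copy only by exploring it from the source, and it releases the copy at the latest upon crossing it. Then the expected total number of steps of these explorations is at least $\rho$ times the expected number of copies they cross.*

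*Proof.* Fix all randomness except one copy. Up to its release, the accesses to this copy form an exploration in the sense of Definition 3.1. Apply the definition, average over the fixed randomness, and sum over the copies. □

For a port graph $X$ and a network $L$ with terminal degree $W$, let $X[L]$ be obtained by replacing each edge with an independent copy of $L$. We call these copies *lanes*. Port $p$ of a vertex of $X$ becomes the block of ports $(p-1)W+1,\dots,pW$. If $X$ is plane, then so is $X[L]$.

During an exploration, the lanes can be generated *lazily*. When a vertex of $X$ is discovered, attach a fresh copy of $L$ by its source to each of its ports that leads to an undiscovered vertex of $X$. Its other edges already have lanes, and it becomes their sink. Each edge receives exactly one independent copy, whose orientation is decided before the copy is examined. Since the terminals are exchangeable, the distribution is correct.

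Let $L_0$ be a single edge and let $L_{j+1}=\Gamma[L_j]$.

**Theorem 3.4.** *The network $L_j$ has the following properties.*

1. *It has $61^j$ edges, terminals of degree $7^j$, and $7^j$ edge-disjoint paths between the terminals.*
2. *Its degree sequence is deterministic, and the squared degrees of its non-terminal vertices sum to at most $22\cdot61^j$.*
3. *It is $9^j$-hard.*

*Proof.* 1. This follows by induction from the corresponding counts for $\Gamma$.

2. The non-terminal vertices of $\Gamma$ are $3$ centers, $3$ leaves and $45$ vertices of degree two. Their squared degrees sum to $258$. The sum $\sigma_j$ for $L_j$ thus satisfies $\sigma_0=0$ and $\sigma_{j+1}=61\sigma_j+258\cdot49^j$. This gives $\sigma_j=\frac{258}{12}(61^j-49^j)$.

3. The case $j=0$ is clear. Let $A$ explore $\Gamma[L_j]$. We define an exploration $B$ of $\Gamma$ that simulates $A$, generating the lanes lazily with its own randomness. When a step of $A$ reaches the undiscovered sink of a lane, $B$ steps through the corresponding port of $\Gamma$. It then sees the degree of the new vertex and its edges to earlier vertices. This is all it needs to continue the simulation. So $B$ crosses $\Gamma$ exactly when $A$ crosses $\Gamma[L_j]$.

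Release a lane as soon as its sink is discovered, by whatever route. The steps of $B$ correspond exactly to the crossings of lanes not yet released. By induction and Lemmas 3.3 and 3.2,
$$\mathbb E[\text{steps of }A]\ \ge\ 9^j\,\mathbb E[\text{steps of }B]\ \ge\ 9^{j+1}\Pr[A\text{ crosses}].\qquad\square$$

## 4 Lower Bounds for Kernels that Distinguish Planarity

Throughout this section, $d\ge3$ and $\mathcal P$ is a proper minor-closed property containing all planar graphs.

We first reduce degrees. To *patch* a vertex of degree $\Delta$, replace it by a $\Delta\times\Delta$ grid, and attach the edge with port $i$ to the $i$-th vertex of the top row. Then replace each grid vertex of degree four by a $4$-cycle, respecting the drawing. The resulting *patch* depends only on $\Delta$ and has at most $4\Delta^2$ vertices, each of degree at most three. Patching a plane port graph preserves planarity.

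**Lemma 4.1.** *If a patch is split into two sides, containing $a$ and $a'$ ports, then at least $\min(a,a')$ of its edges join the two sides.*

*Proof.* Represent each port by a pendant vertex on its side. A split $4$-cycle has at least two cut edges, and moving at most two of its vertices places it on one side without enlarging the cut. It therefore suffices to consider the grid, with each pendant vertex counted as part of its column. If fewer than $\min(a,a')$ edges are cut, each side contains a whole column. Then all $\Delta$ rows are cut, a contradiction. □

Every graph is a minor of a cubic graph. Hence there is a cubic graph $X_1\notin\mathcal P$, and by taking two copies we may assume that its order is divisible by four. Let $X_0$ be a disjoint union of copies of $K_4$ of the same order.

For integers $r,j\ge1$ and $b\in\{0,1\}$, define a random graph $K^{(b)}$ as follows.

1. Replace each edge of $X_b$ by a path of $r$ edges, obtaining $Y_b$.
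2. Number the ports of $Y_0$ according to a plane drawing, number those of $Y_1$ arbitrarily, and shift all vertices.
3. Patch every vertex of $Y_b[L_j]$.

By Theorem 3.4, $K^{(0)}$ and $K^{(1)}$ have the same deterministic order. It is at most $C_0r61^j$, where $C_0$ depends only on $\mathcal P$. Let $G_b$ be the disjoint union of $N$ independent copies of $K^{(b)}$. Both graphs have maximum degree three, and $G_0$ is planar.

**Lemma 4.2.** *In every outcome, at least $N7^j/2$ edge modifications are needed to put $G_1$ in $\mathcal P$.*

*Proof.* Put $W=7^j$. Insertions do not help, because $\mathcal P$ is closed under subgraphs. It suffices to show that $K^{(1)}$ retains a $Y_1$-minor after deleting any set $E'$ of fewer than $W/2$ edges.

Consider a lane with its non-terminal vertices patched, and a cut separating its terminals. By Lemma 4.1, moving a patch entirely to the side containing at least half its ports does not enlarge the cut. Doing so for all patches yields a cut of $L_j$, which has at least $W$ edges. By Menger's theorem, the patched lane contains $W$ edge-disjoint paths between its terminals. They use each terminal port exactly once.

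Next consider the patch of a vertex of $Y_1$. It has $\Delta\ge2W$ ports and loses some number $x<W/2$ of edges. By Lemma 4.1, every union of its remaining components contains at most $x$ or at least $\Delta-x$ ports. Since $3x<\Delta$, adding components one at a time shows that a single *main* component contains at least $\Delta-x$ ports.

Of the $W$ paths in a lane, at most $|E'|<W$ therefore contain a deleted edge or miss a main component at one of their ends. So every lane still joins the main components at its two ends. This gives a $Y_1$-minor. □

We present each input with uniformly random vertex names and neighbor orders. The two inputs of a pair are presented independently, even when they are the same graph.

**Lemma 4.3.** *Let $9^j\ge8q$ and let $N$ be sufficiently large. For every algorithm making at most $q$ queries, the output distributions on $(G_0,G_0)$ and $(G_0,G_1)$ have total variation distance at most $4^{-r}$.*

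*Proof.* Call a query a *jump* if it names a vertex that has not appeared before in that input. A jump lands at a uniformly random vertex among those not yet seen. With probability $1-o(1)$ as $N\to\infty$, all jumps land in different copies of $K^{(0)}$ or $K^{(1)}$. This holds even when both inputs are $G_0$. Up to an error $o(1)$, we may thus let each jump create a fresh copy of the relevant $K^{(b)}$ and select a uniform vertex in it.

If this vertex lies in the patch of a vertex of $Y_b$, declare that vertex discovered. Otherwise it lies inside a lane, and we declare the whole lane and its two ends discovered. Patched lanes have deterministic size, so this choice biases neither the lanes nor the shifts.

A patch is determined by its degree. Every query can therefore be answered with at most one exploration step in $Y_b[L_j]$. Generate the remaining lanes lazily. Lanes attached at a jump have *generation* $1$. Lanes attached upon crossing a lane of generation $g$ have generation $g+1$.

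Until a lane of generation $r$ is crossed, the discovered vertices of each $Y_b$ lie within distance $r-1$ of the starting vertex or edge. They induce a tree, since $Y_b$ has girth at least $3r$. Up to that moment, the run is distributed as in the following *tree experiment*: each $Y_b$ is replaced by the infinite cubic tree, with edges replaced by paths of $r$ edges and all vertices shifted. The starting position relative to the nearest vertices of degree three has the same distribution for both values of $b$. Hence one tree experiment serves for both input pairs.

It remains to bound the probability of crossing a lane of generation $r$ in the tree experiment. By Theorem 3.4 and Lemma 3.3, the expected number of crossed lanes of generation $1$ is at most $q/9^j\le1/8$. Each crossing attaches at most two new lanes. They are independent of the past, so each is crossed with conditional probability at most $1/8$. The expected number of crossed lanes of generation $r$ is thus at most
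$$\tfrac18\left(\tfrac14\right)^{r-1}=\tfrac12\,4^{-r}.$$
Adding the $o(1)$ error proves the lemma. □

**Theorem 4.4.** *Let $d\ge3$ and let $\mathcal P$ be a proper minor-closed property containing all planar graphs. There is $c>0$, depending only on $\mathcal P$, with the following property. If a kernel distinguishes $\mathcal P$ at $\varepsilon$ with any positive margin and $q\ge1$ queries, then*
$$q\ >\ \left(\frac{c}{\varepsilon d}\right)^{\alpha}.$$
*The same bound holds for every $q$-query tester for $\mathcal P$.*

*Proof.* Let $j$ be minimal with $9^j\ge8q$. Then $(61/7)^j=9^{j/\alpha}\le72q^{1/\alpha}$. Put $c=1/(145C_0)$. Since $G_1$ has at most $NC_0r61^j$ vertices, Lemma 4.2 shows that it is $\varepsilon$-far from $\mathcal P$ whenever
$$r\ \le\ \frac{c}{\varepsilon d\,q^{1/\alpha}}.\tag{1}$$
If the claimed bound fails, we may take $r=1$.

Let $\delta$ be the margin. We have $\hat\kappa(G_0,G_0)=1$ and $\hat\kappa(G_0,G_1)\le1-\delta$. The estimate therefore exceeds $1-\delta/2$ with probability at least $2/3$ on the first pair, and at most $1/3$ on the second. This contradicts Lemma 4.3, because $1/3>1/4$. Running a tester on the second input gives the same contradiction. □

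For local kernels, the construction also limits the margin when the kernel is computed exactly.

**Theorem 4.5.** *Let $d$, $\mathcal P$ and $c$ be as in Theorem 4.4, and let $q\ge1$. If a $q$-local kernel distinguishes $\mathcal P$ at $\varepsilon$ with margin $\delta$, then*
$$\delta\le2\cdot16^{-r},\qquad\text{where } r=\left\lfloor \frac{c}{2\varepsilon d\,q^{1/\alpha}}\right\rfloor .$$

*Proof.* We may assume $r\ge1$. Choose $j$ as before. By (1), $G_1$ is $2\varepsilon$-far from $\mathcal P$.

The feature space has finite dimension, and $\phi(G_b)$ is an average over $N$ independent copies. So it converges in probability to $f_b=\mathbb E\,\phi(K^{(b)})$ as $N\to\infty$. Lemma 4.3, applied to one execution of the local rule, gives $\|f_0-f_1\|_1\le2\cdot4^{-r}$.

Double the order of both graphs by adding isolated vertices. The first stays planar, and the second is $\varepsilon$-far from $\mathcal P$. Let $x$ and $y$ be their feature vectors. All isolated vertices give the same output, so $\|x\|_2,\|y\|_2\ge1/2$. For suitable outcomes, $\|x-y\|_2\le4^{-r}+o(1)$. Hence
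$$\delta\ \le\ 1-\frac{\langle x,y\rangle}{\|x\|_2\|y\|_2}\ \le\ \frac{\|x-y\|_2^2}{2\|x\|_2\|y\|_2}\ \le\ 2\cdot16^{-r}+o(1).\qquad\square$$

For example, if discs are replaced by subgraphs explored with $\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon)$ queries, the margin for planarity is at most $\exp(-\varepsilon^{-0.014})$ for all sufficiently small $\varepsilon$.

## 5 Graph Kernels with Nearly Linear Query Complexity

We now show that the assumption on planar graphs in Theorem 4.4 is needed. Let $\mathcal P$ be minor-closed and closed under disjoint unions, and suppose that it omits a planar graph. Graphs excluding a fixed planar minor have bounded treewidth [Robertson and Seymour, 1986]. Let $w$ be such a bound for $\mathcal P$, and put $\ell=2(w+1)d$. Constants in this section depend on $\mathcal P$ and $d$.

**Lemma 5.1.** *Given a vertex $v$ and an integer $t\ge1$, a deterministic algorithm reads the neighbor lists of a set $U(v,t)$ of at most $M=3^\ell dt+1$ vertices, such that $U(v,t)$ contains every connected set $S\ni v$ with $|S|\le t$ and $|\partial S|\le\ell$.*

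*Proof.* Let $\psi(z)=\operatorname{sign}(z)\lceil\log_2(|z|+1)\rceil$. Maintain integer heights $h$, initially zero. Define the *flow* from $x$ to a neighbor $y$ as $\psi(h(x)-h(y))$. The *load* of $x$ is its net inflow, plus $M$ if $x=v$. The loads sum to $M$.

While some vertex has load greater than $d$, raise its height by one, reading its neighbor list the first time. Let $U$ be the set of raised vertices. Stop early if $U$ is the whole component of $v$.

Raising a vertex lowers its load by at most $d$ and lowers no other load. So all loads stay nonnegative, and raised vertices keep load at least one. Hence $|U|\le M$. The total flow out of any set $\{x:h(x)>\theta\}$ is at most $M$, so adjacent heights differ by less than $2^M$. Heights are therefore bounded as long as the component contains a vertex of height zero, and the algorithm terminates.

Suppose that a set $S$ as in the statement is not contained in $U$. Then at the end all loads are at most $d$. List $S$ as $x_1,x_2,\dots$ by nondecreasing height, so that $h(x_1)=0$. Put $S_i=\{x_1,\dots,x_i\}$. Let $y_i$ be $dt$ plus the sum of the positive flows from $S_i$ to vertices outside $S$. Thus $y_1=dt$, and $y_i$ is nondecreasing.

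All flows from $S\setminus S_i$ to $S_i$ are nonnegative. They sum to at most $y_i$, because $S_i$ has load at most $dt$. For $i<|S|$ there is at least one edge between these sets. Therefore $h(x_{i+1})-h(x_i)<2^{y_i}$, and consequently
$$h(x_{i+1})<t\,2^{y_i}\le2^{2y_i}.$$
Each flow out of $x_{i+1}$ is thus at most $2y_i$. If $x_{i+1}$ is incident with $a$ edges of $\partial S$, we obtain $y_{i+1}\le(1+2a)y_i\le3^ay_i$. It follows that $y_{|S|}\le3^\ell dt<M$. But $M$ equals the load of $S$ plus its net outflow, which is at most $y_{|S|}$. This is a contradiction. □

The next lemma and its proof follow Edelman *et al.* [2011, Lemma 12], with edge boundaries in place of vertex boundaries.

**Lemma 5.2.** *Every family of connected sets that share a vertex and have at most $\ell$ boundary edges each has a subfamily of at most $(\ell+1)!$ sets with the same union.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Discard members contained in others, and fix a member $S$. Every other member $S'$ meets $S$ without containing it, so an edge of $\partial S'$ lies inside $S$. Each component of $G[S'\setminus S]$ thus has at most $\ell-1$ boundary edges in $G-S$. It also contains one of the at most $\ell$ neighbors of $S$. For each neighbor, apply induction to the components containing it, and keep a member $S'$ for each selected component. Together with $S$, this gives at most $1+\ell\cdot\ell!\le(\ell+1)!$ sets. □

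A *$t$-piece* is a connected set $S$ with $|S|\le t$, $|\partial S|\le\ell$ and $G[S]\in\mathcal P$. Singletons are $t$-pieces. A *$t$-block* is an inclusion-maximal $t$-piece with nonempty boundary.

Choose a uniform vertex $v$ and an independent real $\tau\ge1$ with $\Pr[\tau\ge x]=1/x$. Call $(v,\tau)$ *open at $t$* if $v$ lies in a $t$-block of size at most $\tau$. Let $p_t(G)$ be the probability of this event. By Lemma 5.1, the event can be decided with $O(t)$ queries.

**Lemma 5.3.** *There is a constant $C\ge1$ such that the following hold for every $n$-vertex input graph $G$ and every integer $t\ge1$.*

1. *A pair that is open at $t$ is open at every positive integer $t'\le t$.*
2. *If $G\in\mathcal P$, then $p_t(G)\le C(1+\log_2t)/t$.*
3. *Deleting at most $Cp_t(G)\,n$ edges puts $G$ in $\mathcal P$.*

*Proof.* 1. Let $S$ be a witnessing block. If $|S|\le t'$, it is also a $t'$-block. Otherwise, any maximal $t'$-piece containing $v$ is smaller than $S$. So it has size at most $\tau$ and is not a whole component.

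2. Root a tree decomposition of width at most $w$. Repeatedly mark a lowest node whose subtree contains, in its bags, more than $t$ vertices that occur in no subtree of a marked node. At most $n/t$ nodes are marked, and deleting their bags leaves components of order at most $t$.

Close the marked set under lowest common ancestors. This at most doubles its size, and each component of the unmarked part of the tree is then adjacent to at most two marked nodes [Fomin *et al.*, 2012]. The union $Z$ of the marked bags has $O(n/t)$ vertices, and every component of $G-Z$ is a $t$-piece.

A $t$-block that avoids $Z$ is, by maximality, a component of $G-Z$, and it is adjacent to $Z$. So every $t$-block meets the set $Z'$ consisting of $Z$ and its neighbors. For given $\tau$, all open vertices therefore lie in the sets $U(u,\lfloor\min(\tau,t)\rfloor)$ with $u\in Z'$. Their number is $O(n/t)\cdot\min(\tau,t)$. Finally, $\mathbb E\min(\tau,t)=1+\ln t$.

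3. Take a maximal family of disjoint $t$-blocks. Each vertex of a member $S$ is open with probability at least $1/|S|$, so the family has at most $p_t(G)n$ members. Let $A$ consist of the inner ends of their boundary edges. Then $|A|\le\ell p_t(G)n$.

Every $t$-block meets a member of the family and is not a proper subset of it. Hence it contains a vertex of $A$. By Lemma 5.2, the union of all $t$-blocks is covered by at most $(\ell+1)!\,|A|$ of them. Delete their boundaries. A vertex in no $t$-block belongs to a component of $G$ that is itself a $t$-piece. Every remaining component thus lies inside a $t$-piece, and the remaining graph is in $\mathcal P$. □

**Theorem 5.4.** *Fix $d$ and a minor-closed property $\mathcal P$ that is closed under disjoint unions and omits a planar graph. For every $0<\varepsilon\le1/2$, a kernel with a two-dimensional feature space distinguishes $\mathcal P$ at $\varepsilon$ with margin $1/4$ and $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries. The property also has a tester with this query complexity.*

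*Proof.* Let $T$ be the least power of two such that $T\varepsilon d/C\ge2B$, where $B=C(1+\log_2T)^2$. Then $T=O(\varepsilon^{-1}\log^2(1/\varepsilon))$. Define
$$\eta=\sum_{t\in\{1,2,4,\dots,T\}}t\cdot\mathbf 1[(v,\tau)\text{ is open at }t],\qquad \mu=\frac{\mathbb E\eta}{2B},\qquad z(G)=\min(1,\mu).$$
By Lemma 5.3, $z(G)\le1/2$ if $G\in\mathcal P$, and $z(G)=1$ if $G$ is $\varepsilon$-far from $\mathcal P$. The feature map
$$\phi(G)=\left(\cos\tfrac{\pi z(G)}2,\ \sin\tfrac{\pi z(G)}2\right)$$
thus has margin at least $1-\cos(\pi/4)>1/4$.

To sample $\eta$, examine the scales in increasing order and stop at the first one that is not open. By Lemma 5.3(1), this is correct and uses $O(1+\eta)$ queries. Average $m=C'\lceil T/B\rceil$ independent samples of $\eta/(2B)$, where $C'$ is a large constant, and truncate the result at one.

Since $0\le\eta<2T$, the average has variance at most $\mu/C'$. We apply Chebyshev's inequality. If $\mu\le2$, the error exceeds $1/30$ with probability at most $1800/C'$. If $\mu>2$, the average is below one with probability at most $2/C'$. So we obtain $z(G)$ within $1/30$ with probability at least $5/6$.

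We may stop and return one as soon as the sampled values of $\eta$ sum to more than $2Bm$. The number of queries is then always $O(m+Bm+T)=O(T)$. Estimating $z$ for both graphs gives the kernel value within $\pi/30<1/8$, with probability at least $2/3$. Comparing one estimate with $3/4$ gives a tester. □

## 6 Conclusion

No choice of features lets a graph kernel distinguish planarity with nearly $1/\varepsilon$ queries, even on graphs of maximum degree three. For fixed $d\ge3$, a proper minor-closed property closed under disjoint unions admits nearly linear query complexity exactly when it omits a planar graph.

We do not expect the exponent $1.0149\ldots$ to be optimal, and the true exponent for planarity remains open. The construction reduces its improvement to a finite search: one needs a network whose hardness exceeds its number of edges per disjoint path by more than $\Gamma$'s does, at a comparable size.
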